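# Width and Depth Limits Commute at the Square-Root Rate in Trained ReLU Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayou and Yang showed that a randomly initialized ReLU residual network of width $n$ and depth $L$, with branches scaled by $1/\sqrt L$, is within $O(n^{-1/2}+L^{-1/2})$ of a single limit. We prove that this rate survives any fixed number of steps of one-pass SGD in the feature-learning regime, up to an arbitrarily small loss in the exponents. The result covers the pre-activations, the neural covariance and the output. It needs no gradient clipping and no relation between $n$ and $L$. The exponents do not deteriorate with the number of steps, although backpropagation through ReLU is discontinuous.

## 1. Introduction

Most calculations for large neural networks send the width to infinity first and the depth second. They describe a finite network only if the error of the first limit does not grow with depth. Hayou and Yang (2023) established this at initialization for ReLU residual networks with $1/\sqrt L$ scaling. They left open what happens once training starts.

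Training creates two difficulties. After one step, the weights of each layer depend on all other layers, so the forward pass is no longer an adapted Euler scheme. Also, backpropagation involves the derivative of ReLU, and the usual coupling arguments lose a square root each time they pass through it.

In this paper we overcome both. After $K$ steps of SGD, the network is within $n^{-1/2+\varepsilon}$ of the infinite-width network of the same depth, *uniformly in the depth*. The exponent $1/2$ is optimal. The infinite-width networks in turn converge at rate $L^{-1/2+\varepsilon}$. All proofs are in the appendix.

## 2. Related Work

### 2.1. Infinite-width limit

At fixed depth, quantitative Gaussian limits at initialization are known (Favaro et al., 2023). The feature-learning limit was obtained by Yang and Hu (2021), using the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). We use that method too. On its own it gives no uniformity in depth.

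### 2.2. Infinite-depth limit

*Initialization.* Hayou and Yang (2023) proved the rate $n^{-1/2}+L^{-1/2}$ for the law of a neuron and for the neural covariance. Hayou (2024) extended the covariance result to general branch scalings.

*Training with $1/\sqrt L$ branches.* The parametrization we study and its infinite-width equations are due to Yang et al. (2024) and Bordelon et al. (2023). Yao et al. (2025) study the depth limit for activations with a Lipschitz derivative, under nondegeneracy assumptions.

The closest result is that of Zhang and Hayou (2026), for *linear* networks. They obtain the rate $n^{-1/2}+L^{-1/2}$ under gradient clipping. Without clipping they prove convergence in probability and show that convergence in $L_2$ fails. They examine ReLU experimentally.

*Training with two-layer blocks.* Chaintron et al. (2026) obtain joint rates for smooth activations and clipped gradients, under constraints on the shape of the network; see also Gibson and Reisinger (2026). Their scaling is different, and the depth limit is an ordinary differential equation.

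## 3. Setup and Definitions

For $u,u'\in\mathbb R^n$, let $\langle u,u'\rangle=u^\top u'/n$ and $\|u\|^2=\langle u,u\rangle$, and let $u[i]$ be the $i$th entry. Matrices carry the operator norm. Let $\phi$ be the ReLU, $\phi'=\mathbf 1_{(0,\infty)}$ and $\delta=1/L$. The network is
$$Y_0(a)=W_{in}a,\qquad Y_l(a)=Y_{l-1}(a)+\sqrt\delta\,W_l\phi(Y_{l-1}(a)),\qquad f(a)=\langle v,Y_L(a)\rangle,\tag{1}$$
for $a\in\mathbb R^d$. Initially the entries of $W_{in}$, $W_l$ and $v$ are independent centered Gaussians with variances $1/d$, $1/n$ and $1$.

At step $k=0,\dots,K-1$, SGD descends the loss $\mathcal L_k(f(a_k))$, where $\mathcal L_k'$ is locally Lipschitz. The learning rate is $\eta>0$ for $W_l$ and $\eta n$ for $v$, and $W_{in}$ stays fixed. We then evaluate the network at two inputs $a_K=a$ and $a_{K+1}=b$.

Let $\Delta W_l=\sqrt\delta\,W_l$ denote the *initial* branch matrices. The computation is a sequence of *passes* $Y^0,Z^0,\dots,Y^{K-1},Z^{K-1},Y^K,Y^{K+1}$. With $X^k=\phi(Y^k)$ and $D^k=\operatorname{diag}\phi'(Y^k)$,
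$$\begin{aligned}
Y^k_l&=Y^k_{l-1}+(\Delta W_l+\delta U^k_l)X^k_{l-1},& Y^k_0&=W_{in}a_k,\\
Z^k_{l-1}&=Z^k_l+D^k_{l-1}(\Delta W_l+\delta U_l^k)^\top Z^k_l,& Z^k_L&=v^k:=v-\eta\textstyle\sum_{j<k}\hat\chi_jY^j_L,\\
U^k_lu&=-\eta\textstyle\sum_{j<k}\hat\chi_j\langle X^j_{l-1},u\rangle Z^j_l,& \hat\chi_j&=\mathcal L_j'(\langle v^j,Y^j_L\rangle).
\end{aligned}\tag{2}$$
Error signals and backward passes with index $j\ge K$ are absent from all sums.

**Definition 1 (Particle).** Let $\theta=(\Phi_l,\Gamma_l,r_l,s_l,\chi)$ consist of deterministic matrices and a vector, indexed by the passes. We require $r^{kj}_l=0$ unless $j<k$, and $s^{kj}_l=0$ unless $j\le k$. Let $(y_0,v)$ have the law of $((Y^k_0[1])_k,v[1])$. Independently, let $\Delta G_l\sim\mathcal N(0,\delta\Phi_l)$ and $\Delta H_l\sim\mathcal N(0,\delta\Gamma_l)$ be independent. Write $x=\phi(y)$ and $\Delta m_l=m_l-m_{l-1}$. The *particle* of $\theta$ is
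$$\begin{aligned}
\Delta m_l&=\Delta G_l+\delta r_lz_l,\qquad \Delta\tilde m_l=\Delta H_l+\delta s_lx_{l-1},\qquad m_0=\tilde m_0=0,\\
y^k_l&=y^k_{l-1}+\Delta m^k_l-\eta\delta\textstyle\sum_{j<k}\chi_j\Phi^{kj}_lz^j_l,\\
z^k_{l-1}&=z^k_l+\phi'(y^k_{l-1})\big(\Delta\tilde m^k_l-\eta\delta\textstyle\sum_{j<k}\chi_j\Gamma^{kj}_lx^j_{l-1}\big),
\end{aligned}\tag{3}$$
with $z^k_L=v^k:=v-\eta\sum_{j<k}\chi_jy^j_L$.

**Definition 2 (Infinite-width network).** This is the particle whose coefficients $\theta^L$ satisfy
$$\Phi_l=\mathbb E\,x_{l-1}x_{l-1}^\top,\qquad\Gamma_l=\mathbb E\,z_lz_l^\top,\qquad\chi_k=\mathcal L_k'(\mathbb E\,v^ky^k_L),\tag{4}$$
$$\delta(r_l\Gamma_l)^{kj}=\mathbb E[x^k_{l-1}\Delta H^j_l]\quad(j<k),\qquad \delta(s_l\Phi_l)^{kj}=\mathbb E[z^k_l\Delta G^j_l]\quad(j\le k).\tag{5}$$
These equations are solved explicitly, pass by pass and layer by layer. Proposition 1 shows that the required matrix inverses exist for large $L$.

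We make two assumptions throughout.

- **(H1)** The training inputs are nonzero and pairwise non-collinear. The inputs $a,b$ are nonzero and not collinear with any training input.
- **(H2)** The error signals of $\theta^L$ satisfy $\liminf_{L\to\infty}|\chi_k|>0$ for $k\le K-2$.

Assumption (H2) is void for $K\le1$. It holds whenever the $\mathcal L_k'$ never vanish, as for the logistic loss, because the outputs are bounded by Proposition 1. For the square loss it excludes at most one value of each label given the earlier ones, by Theorem 2 applied to the earlier steps.

## 4. Warmup: Coupling Neurons Loses a Square Root at Every Step

This section is only motivation. For independent Brownian motions $y$ and $H$, Itô's isometry gives
$$\mathbb E\Big|\int_0^1\big(\phi'(y_t+\epsilon)-\phi'(y_t)\big)\,dH_t\Big|^2\asymp\epsilon .$$
So an error $\epsilon$ in a forward pass becomes an error $\sqrt\epsilon$ in the backward pass, and the update transmits it to the next forward pass. A neuron-by-neuron comparison of (2) with (3) therefore suggests exponents of order $2^{-K}$.

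We couple neurons only *within* a pass, and compare averages *across* passes. Each forward pass contains new Gaussian noise. A small perturbation of a neuron can be absorbed into this noise one time scale at a time, and its average effect is then linear in its size.

For the dependence between layers, we observe that (2) can be solved from the bottom layer upward once the vectors $Z^k_0$ and the scalars $\hat\chi_k$ are known. Guessing them to polynomial precision costs $O(n\log(nL))$ bits. Gaussian concentration in dimension $n$ can afford this cost.

## 5. Main Results: Width and Depth Commute After Training

Below, $Y_l(\cdot)$ and $f$ refer to the trained network, $\varepsilon,A>0$ are arbitrary, $n\ge1$ and $L\ge L_0$. The threshold $L_0$ depends only on $K$, $\eta$, the losses and the inputs. The constants $C$ may also depend on $\varepsilon$ and $A$, but never on $n$ or $L$.

### 5.1. Distribution of the pre-activations

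Let $\xi_t[i]=(Y_{\lfloor tL\rfloor}(a)[i],Y_{\lfloor tL\rfloor}(b)[i])$. Let $\mu^L_t$ be the law of $(y^K_{\lfloor tL\rfloor},y^{K+1}_{\lfloor tL\rfloor})$ under $\theta^L$, and let $\mathcal W_1$ be the Wasserstein distance.

**Theorem 1 (Trained pre-activations).** *There are laws $\mu_t$ on $\mathbb R^2$ with $\sup_t\mathcal W_1(\mu^L_t,\mu_t)\le CL^{-1/2+\varepsilon}$. For each $1$-Lipschitz $\psi$, with probability at least $1-Cn^{-A}$,*
$$\sup_{t\in[0,1]}\Big|\frac1n\sum_{i=1}^n\psi(\xi_t[i])-\int\psi\,d\mu^L_t\Big|\le n^{-1/2+\varepsilon}.$$
*Moreover, for $1$-Lipschitz functions $\psi_1,\dots,\psi_p$ bounded by $1$, with $p\le n$,*
$$\sup_{t\in[0,1]}\Big|\mathbb E\prod_{i=1}^p\psi_i(\xi_t[i])-\prod_{i=1}^p\int\psi_i\,d\mu_t\Big|\le C_p\big(n^{-1/2+\varepsilon}+L^{-1/2+\varepsilon}\big).$$

Thus the trained neurons become independent, and their limiting law does not depend on how $\min(n,L)\to\infty$.

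### 5.2. Neural covariance

Let $\hat q_t(a,b)=\langle Y_{\lfloor tL\rfloor}(a),Y_{\lfloor tL\rfloor}(b)\rangle$. The infinite-width covariance and output are $q^L_t(a,b)=\mathbb E\,y^K_{\lfloor tL\rfloor}y^{K+1}_{\lfloor tL\rfloor}$ and $f^L(a)=\mathbb E\,v^Ky^K_L$.

**Theorem 2 (Trained covariance and output).** *With probability at least $1-Cn^{-A}$,*
$$\sup_{t\in[0,1]}|\hat q_t(a,b)-q^L_t(a,b)|+|f(a)-f^L(a)|\le n^{-1/2+\varepsilon}.$$
*The limits $q_t=\lim_Lq^L_t$ and $f^\infty=\lim_Lf^L$ exist. With the same probability,*
$$\sup_{t\in[0,1]}|\hat q_t(a,b)-q_t(a,b)|+|f(a)-f^\infty(a)|\le C\big(n^{-1/2+\varepsilon}+L^{-1/2+\varepsilon}\big).$$
*The last bound also holds for the neural correlation $\hat q_t(a,b)/\sqrt{\hat q_t(a,a)\hat q_t(b,b)}$.*

Both theorems are proved in Appendix G. For $K=0$ the limits are those of Hayou and Yang (2023). The width exponent cannot exceed $1/2$, since $\hat q_0(a,a)$ is an average of $n$ independent nondegenerate variables.

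## 6. Conclusion and Limitations

Taking the width to infinity first describes a trained ReLU residual network with essentially central-limit accuracy, however large the depth.

The number of steps is fixed, and we do not track how the constants depend on it. The proof needs nondegenerate Gram matrices. This is why we use one new sample per step, a trained readout and (H2). Repeated inputs, minibatches and a trained input layer are not covered.

Unlike the bounds at initialization, ours lose an $\varepsilon$ and hold with high probability. We make no claim in $L_2$, where convergence already fails for linear networks without clipping. We also do not claim that the depth exponent is sharp.

## Appendix A. Conventions and Pathwise Estimates

Put $N=nL$. The threshold $L_0$ may be increased finitely many times. If $b$ is a positive multiple of $a$, we drop the last pass and use homogeneity.

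As in Zhang and Hayou (2026), we couple all depths through one matrix Brownian motion $W(t)$ with entries of variance $t/n$. Write $W_{p,q}=W(q\delta)-W(p\delta)$, so that $\Delta W_l=W_{l-1,l}$.

A statement holds *with overwhelming probability* (w.o.p.) if, for every $A$, it holds outside an event of probability $O(n^{-A})$, simultaneously for all depths and indices considered. Following Erdős et al. (2013), we write $\xi\prec\zeta$ or $\xi=O_\prec(\zeta)$ if, for each $\varepsilon>0$, w.o.p. $\|\xi\|\le N^\varepsilon\zeta+N^{-1/\varepsilon}$. When $L$ is polynomial in $n$, such bounds pass to moments of variables that are polynomially bounded in $N$ and the underlying Gaussians. Gaussian concentration of the operator norm gives, w.o.p.,
$$\|W_{p,q}\|\le C\sqrt{(q-p)\delta\log 2L},\qquad\sum_l\|\Delta W_l\|^2\le C.\tag{6}$$

For an interval of layers $J=[p,q]$, put $|J|=(q-p)\delta$. A sum over $l\in J$ runs over $p<l\le q$. A sum over layers with no stated range denotes the path of partial sums when it appears inside a path norm.

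Let $\operatorname{var}(u;J)$ be the $2$-variation of a path $u$ on $J$, and let
$$[u]=\max_l\|u_l\|+\max_{J=[p,q]}\frac{\|u_q-u_p\|}{\sqrt{|J|}}.$$
For paths in $\mathbb R^n$ we also use $[u]_{\rm av}^2=\frac1n\sum_i[u[i]]^2$, which controls $[u]^2$. A path is *regular* if $[u]\prec1$, and *entrywise regular* if $\max_i[u[i]]\prec1$.

A scalar path $y$ is *tame* if it is regular and, for all $J$, all integers $h\ge1$ and all $\rho\ge\sqrt{h\delta}$,
$$\#\{l\in J:\ h\mid l,\ |y_l|\le\rho\}\prec1+\rho\sqrt{|J|}/(h\delta).$$
Tameness survives concatenation, and changes of each $y_l$ by $O_\prec(\sqrt\delta)$. Part (a) below is the discrete endpoint case of the inequality of Young (1936).

**Lemma 1.** *(a) For any bounded bilinear product and $J=[p,q]$,*
$$\Big\|\sum_{l\in J}(u_l-u_{p+1})\Delta w_l\Big\|\le C\log(2L)\operatorname{var}(u;J)\operatorname{var}(w;J).$$
*The same holds with $u_{l-1}-u_p$ as integrand. In particular $[\sum u\,\Delta w]\prec[u][w]$.*

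*(b) If $y$ is tame, then $[\sum\phi'(y_{l-1})\Delta w_l]\prec[w]$.*

*Proof.* The sum $R(p,q)$ in (a) satisfies
$$R(p,q)=R(p,o)+R(o,q)+(u_{o+1}-u_{p+1})(w_q-w_o).$$
Bisect repeatedly. By Cauchy–Schwarz, each generation contributes at most the product of the variations.

For (b), take $u_l=\phi'(y_{l-1})$. Consider the generation whose intervals have about $h$ layers. A term is nonzero only if $y$ changes sign in its interval, which forces $|y|\prec\sqrt{h\delta}$ at a neighboring multiple of $h$. There are $O_\prec(\sqrt{|J|/(h\delta)})$ such terms, each of size $O([w]\sqrt{h\delta})$. ∎

We use Khasminskii's lemma in the following form. If $\zeta_l\ge0$ is adapted and $\mathbb E[\sum_{l\ge p}\zeta_l\mid\mathcal G_p]\le\lambda$ for all $p$, then $\mathbb E(\sum_l\zeta_l)^j\le j!\lambda^j$.

**Lemma 2.** *Let $y$ be regular and adapted to $(\mathcal G_l)$. Suppose that for each $J=[p,q]$ we have $y_q=\xi_J+O_\prec(|J|)$, where $\xi_J$ is $\mathcal G_q$-measurable and, given $\mathcal G_p$, is Gaussian with a variance that is w.o.p. at least $c|J|$. Then $y$ is tame.*

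*Proof.* Fix $\varepsilon$ and let $\Lambda=N^{\varepsilon'}$. Let $T$ be the first layer at which a hypothesis fails with $\Lambda$ as the implicit factor. For $\rho\ge\sqrt\delta$, let $\pi(p,q,\rho)$ be the essential supremum of $\mathbb P(|y_q|\le\rho,\,T>q\mid\mathcal G_p)$.

If $|J|\le2\rho$, the hypothesis gives $\pi\le C\Lambda\rho/\sqrt{|J|}$. If $\rho\ge N^{-\varepsilon}$, trivially $\pi\le N^\varepsilon\rho/\sqrt{|J|}$. Otherwise condition at $q'=q-\lfloor\rho/\delta\rfloor$ and use regularity:
$$\pi(p,q,\rho)\le C\Lambda\sqrt\rho\;\pi(p,q',2\Lambda\sqrt\rho).$$
After $O(\log(1/\varepsilon))$ iterations we reach one of the first two cases. For small $\varepsilon'$ this gives $\pi\le N^{2\varepsilon}\rho/\sqrt{|J|}$. Sum over multiples of $h$, apply Khasminskii's lemma, and take a union bound over $J$, $h$ and dyadic $\rho$. ∎

## Appendix B. Stability of the Trained Network

### B.1. Compressible sequences

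Let $\mathcal F_l=\sigma(W_{in},v,W(t):t\le l\delta)$. The next notion quantifies the shooting method, familiar from stochastic boundary value problems (Nualart and Pardoux, 1991).

A sequence $(\xi_l)$ is *compressible* if, for each $A$, there are a constant $C$ and deterministic lists of $\mathcal F$-adapted sequences with the following properties. The $m$th list, $m\ge1$, has at most $N^{Cmn}$ members. Outside an event of probability $O(n^{-A})$, at all depths considered, $\max_l\|\xi_l\|\le N^C$ and, for every $m$, some member of the $m$th list is uniformly within $N^{-m}$ of $\xi$.

Polynomially bounded adapted sequences are compressible. So is a constant sequence equal to *any* polynomially bounded random vector in $\mathbb R^n$, by a net argument. The class is closed under non-anticipating operations with polynomial local Lipschitz constants. It is also closed under arbitrary random choices among $N^{Cn}$ such operations.

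**Lemma 3.** *If $z,u$ are compressible, then uniformly in $J$,*
$$\sum_{l\in J}\langle z_{l-1},\Delta W_lu_{l-1}\rangle\prec\Big(\delta\sum_{l\in J}\|z_{l-1}\|^2\|u_{l-1}\|^2\Big)^{1/2}.$$
*If $z$ is also regular, then $\sum_{l\in J}\langle z_l,\Delta W_lu_{l-1}\rangle\prec(\delta\sum_{l\in J}\|u_{l-1}\|^2)^{1/2}$. Finally, $[\sum\Delta W_lu_{l-1}]_{\rm av}\prec\max_l\|u_l\|$, and likewise with $\Delta W_l^\top$.*

*Proof.* For adapted $z,u$, the summands are conditionally centered Gaussians with variance $\delta\|z_{l-1}\|^2\|u_{l-1}\|^2/n$. The probability that the sum exceeds $x\lambda$ while the right-hand side is at most $\lambda$ is at most $2\exp(-nx^2/2)$. Take $x=C\sqrt{\log N}$ and a union bound over a sufficiently fine list, over $J$, and over dyadic $\lambda$.

For regular $z$, replacing $z_{l-1}$ by $z_l$ costs $O_\prec(\delta\|u_{l-1}\|)$ per term.

For the last claim, let $J_i$ attain the Hölder seminorm of entry $i$. Take $z_{l-1}[i]=w[i]\,|J_i|^{-1/2}\mathbf 1_{l\in J_i}$, where $w$ is the unit vector maximizing the resulting sum. This $z$ is compressible, and $\delta\sum_l\|z_{l-1}\|^2=1$. ∎

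A *block sequence* has the form $\mathcal A_l=P_{l-1}\Delta W_lP'_{l-1}+R_l$, where $P,P',R$ are compressible and w.o.p.
$$\|P_l\|,\|P'_l\|\le1,\qquad \|R_l\|\le C(\delta+\|\Delta W_l\|^2).$$

**Lemma 4.** *Let $\mathcal A$ be a block sequence.*

*(a) A solution of $u_l=(\mathrm{Id}+\mathcal A_l)u_{l-1}$, or of $z_{l-1}=(\mathrm{Id}+\mathcal A_l)^\top z_l$, that has norm $O_\prec(1)$ at some possibly random layer is compressible and regular.*

*(b) If $u_0$ and $w$ are compressible, so is the solution of $\Delta u_l=\mathcal A_l\phi(u_{l-1})+w_l$.*

*Proof.* Retract list members radially so that they obey the same norm bounds. By (6), $\|\mathcal A_l\|\le1/2$ for $L\ge L_0$. Let $\Pi_{p,q}=(\mathrm{Id}+\mathcal A_q)\cdots(\mathrm{Id}+\mathcal A_{p+1})$.

For a list member and a fixed unit vector $u$, let $\hat u_l$ be the normalization of $\Pi_{p,l}u$. On the event (6), the inequality $\log(1+x)\le x$ gives
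$$\log\|\Pi_{p,q}u\|\le C+\sum_{p<l\le q}\langle\hat u_{l-1},P_{l-1}\Delta W_lP'_{l-1}\hat u_{l-1}\rangle .$$
The sum exceeds $x$ with probability at most $\exp(-nx^2/2)$. The same argument applies to $\Pi_{p,q}^{-\top}$, because $(\mathrm{Id}+\mathcal A_l)^{-\top}=\mathrm{Id}-\mathcal A_l^\top+O(\|\mathcal A_l\|^2)$. Use a $1/2$-net with $5^n$ points and a union bound. Then, for all $m$ and all members of the $m$th lists,
$$\|\Pi_{p,q}^{\pm1}\|\le\exp\big(C\sqrt{m\log N}\big).\tag{7}$$

For fixed large $m$, Duhamel's formula transfers (7) to the true products, so these are $O_\prec(1)$. It also shows that they are within $N^{C-m/2}$ of products from the $m$th lists. Hence $\Pi_{0,l}^{\pm1}$ are compressible, and so are $u_l=\Pi_{0,l}u_0$ and $z_l=\Pi_{0,l}^{-\top}z_0$. Regularity follows from Lemma 3, after writing $\mathcal A_l^\top z_l=\mathcal A_l^\top z_{l-1}+O_\prec(\delta)$.

For (b), solve the recursion with list members as data. We can write $\phi(u)-\phi(u')=\tilde D(u-u')$ with $\tilde D$ diagonal and $0\le\tilde D\le\mathrm{Id}$. For solutions from lists $m$ and $m+1$, the sequence $\tilde D$ is adapted, so (7) applies to $\mathcal A\tilde D$. Consecutive approximants therefore differ by at most $N^{C-m/2}$. They converge to the true solution by continuity. Summing the differences proves (b). ∎

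**Lemma 5 (Stability).** *Suppose that $U^k$ is compressible and w.o.p. bounded by a constant. Omit the index $k$.*

*(a) $Y$ is compressible and regular. Let $Y'$ be compressible and satisfy the forward recursion in (2) up to errors $\Delta F_l$. Then*
$$\max_l\|Y_l-Y'_l\|\prec\|Y_0-Y_0'\|+\operatorname{var}(F).$$

*(b) Suppose also that $D$ is compressible and $Z_L\prec1$. Then $Z$ is compressible and regular. Let $Z'$ satisfy the backward recursion up to errors $\Delta F_l$. Then*
$$\max_l\|Z_l-Z_l'\|\prec\|Z_L-Z_L'\|+\operatorname{var}(F),\qquad[Z-Z']\prec\|Z_L-Z'_L\|+[F].$$

*Proof.* (a) Lemma 4(b) gives compressibility. For any fixed $m$, the diagonal sequence
$$\tilde D=\frac{\phi(Y)+\phi(Y')}{|Y|+|Y'|+N^{-m}}$$
is compressible, and $\phi(Y)-\phi(Y')=\tilde D(Y-Y')+O(N^{-m})$.

Put $E=Y-Y'$ and $\mathcal A_l=(\Delta W_l+\delta U_l)\tilde D_{l-1}$. Let $q$ maximize $\|E_q\|$, and let $z$ be the solution in Lemma 4(a) with $z_q=E_q/\|E_q\|$. Up to a negligible error,
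$$\|E_q\|=\langle z_0,E_0\rangle\pm\sum_{l\le q}\langle z_l,\Delta F_l\rangle .$$
Apply Lemma 1(a). Taking $Y'=0$ gives $Y_l\prec1$, and Lemma 3 then gives regularity.

(b) Lemma 4(a), with $D$ in place of $\tilde D$, gives the first claim. Let $E=Z-Z'$ and let $u$ be a forward solution. Then
$$\langle u_p,E_p\rangle-\langle u_q,E_q\rangle=\pm\sum_{p<l\le q}\langle u_{l-1},\Delta F_l\rangle .$$
For the first bound, take $q=L$ and $u_p$ the unit vector along $E_p$. For the second, take $u_p$ along $E_p-E_q$. In both cases use the regularity of $u$ and Lemma 1(a). ∎

### B.2. Gaussian conditioning

Define $M^j=\sum\Delta W_lX^j_{l-1}$ and $\tilde M^j=\sum\Delta W_l^\top Z^j_l$. At the start of a pass, let $\mathcal G_0$ be generated by $W_{in}$, $v$ and these paths for the completed passes. Let $Q_l$ and $Q_l'$ project onto the orthogonal complements of the completed $X^j_{l-1}$ and $Z^j_l$, respectively.

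The Gaussian conditioning lemma (Bolthausen, 2014; Bayati and Montanari, 2011) states the following. Given $\mathcal G_0$, the matrices $Q_l'\Delta W_lQ_l$ are jointly distributed as if the $\Delta W_l$ had been resampled independently.

The rest of $\Delta W_l$ is known. Let $\hat\Gamma_l$ be the Gram matrix of the $Z^j_l$, and write $u-Q_lu=\sum_j\hat\gamma^j_lX^j_{l-1}$. Then
$$\Delta W_lu=\sum_j\hat\gamma^j_l\Delta M^j_l+\sum_{j,j'}Z^j_l(\hat\Gamma_l^{-1})^{jj'}\langle\Delta\tilde M^{j'}_l,Q_lu\rangle+Q_l'\Delta W_lQ_lu.\tag{8}$$

For a forward pass, let $\mathcal G_l$ also contain $W_1,\dots,W_l$ and auxiliary randomness up to layer $l$. If $u$ is $\mathcal G_{l-1}$-measurable, the last term of (8) equals $\|Q_lu\|\sqrt\delta\,Q_l'g_l$. Here $g_l\sim\mathcal N(0,\mathrm{Id})$ is $\mathcal G_l$-measurable and independent of $\mathcal G_{l-1}$. For a backward pass, transpose and reverse the order of the layers.

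**Lemma 6.** *Suppose that $Y^k$ is compressible, and that w.o.p. $\|Q_lX^k_{l-1}\|\ge c$ and $(Q_l')_{ii}\ge1/2$. Then $D^k$ is compressible.*

*Proof.* Given $\mathcal G_{l-1}$, the entry $Y^k_l[i]$ is Gaussian, with variance at least $c\delta$ when these bounds hold. The entries of $Y_0^k$ have bounded density. A union bound gives $\min_{l,i}|Y^k_l[i]|\ge N^{-A-4}$ outside an event of probability $O(n^{-A})$. Sufficiently fine approximants of $Y^k$ therefore have the correct signs. ∎

## Appendix C. The Infinite-Width Network

In this appendix, $\prec$ is understood with $n=L$.

Call $\theta$ *admissible* if $\Phi_l$ and $\Gamma_l$ have spectra in $[c,C]$, the paths $\Phi,\Gamma$ are regular, $|\chi|\le C$, and $\delta\sum_l(\|r_l\|^2+\|s_l\|^2)\prec1$.

Call $\theta$ *$e$-consistent* if (4) holds up to $O_\prec(e)$ and $\mathbb E\,O_I^{jk}\prec e$ for all $j,k$ and all intervals $I$, where
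$$O^{jk}_I=|I|^{-1/2}\sum_{l\in I}\big(x^k_{l-1}\Delta\tilde m^j_l-z^j_l\Delta m^k_l\big).\tag{9}$$
The last condition says that the two passes use transposes of the same matrix.

### C.1. A change of measure

Put $r'^{kj}=r^{kj}-\eta\chi_j\Phi^{kj}\mathbf 1_{j<k}$ and $s'^{kj}=s^{kj}-\eta\chi_j\Gamma^{kj}\mathbf 1_{j<k}$. Then (3) reads
$$\Delta y_l=\Delta G_l+\delta\beta_l,\qquad\beta_l=r_l'z_l,\qquad z^k_l=v^k+\sum_{p>l}\phi'(y^k_{p-1})(\Delta H_p+\delta s_p'x_{p-1})^k.$$
We regard everything as a function of $(y,H,v)$. The drift is *triangular*: $\beta^k$ depends on $y$ only through $y^{<k}$.

Let $\mathbb P_*$ be the law with zero drift. For a triangular drift, the map $y\mapsto G$ is a composition of shears. Hence the density with respect to $\mathbb P_*$ is
$$\exp\sum_l\big(\beta_l^\top\Phi_l^{-1}\Delta y_l-\tfrac\delta2\beta_l^\top\Phi_l^{-1}\beta_l\big).$$
When the spectrum of $\Phi_l$ lies in $[c,C]$, we have four facts.

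**(i)** For triangular $u$, the sum $\sum_lu_l^\top\Phi_l^{-1}\Delta G_l$ consists of at most $K+2$ conditionally centered Gaussians, with variances at most $C\delta\sum_l|u_l|^2$. This follows from the Cholesky factorization of $\Phi_l$.

**(ii)** By (i), the relative entropy with respect to $\mathbb P_*$ satisfies $\mathcal K\le C\delta\sum_l\mathbb E|\beta_l|^2$. If $\xi$ is sub-Gaussian with parameter $\sigma^2$ under $\mathbb P_*$, the Donsker–Varadhan inequality gives $\mathbb E\xi^2\le C\sigma^2(1+\mathcal K)$.

**(iii)** Let $\partial_p$ be the gradient in $\Delta H_p$ at fixed $y$. Gaussian integration by parts gives
$$\mathbb E[\Psi\,\Delta H_p]=\delta\Gamma_p\,\mathbb E[\partial_p\Psi+\Psi S_p],\qquad S_p=\sum_l(\partial_p\beta_l)^\top\Phi_l^{-1}\Delta G_l.$$
If $r'$ is bounded, then $S_p$ has bounded moments by (i). No derivative falls on $\phi'$.

**(iv)** Let $\mathcal B_l=\sigma(y_l,\dots,y_L,H,v)$. If $\mathcal K\le C$, then
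$$\|\mathbb E[\Delta y_l\mid\mathcal B_l]\|_{L_2}\le\delta\nu_l,\qquad\nu_l=C(l\delta)^{-1/2}+\nu_l',\qquad\delta\sum_l\nu_l'^2\le C.$$

Fact (iv) is the time-reversal argument of Föllmer (1985). Let $\Sigma_l\succeq cl\delta\,\mathrm{Id}$ be the covariance of $y_l$ under $\mathbb P_*$. Under $\mathbb P_*$ and given $\mathcal B_l$, the increment $\Delta y_l$ is Gaussian, with covariance at most $\delta\Phi_l$ and mean $\delta\Phi_l\Sigma_l^{-1}y_l$. By (ii), this mean has norm at most $C\delta(l\delta)^{-1/2}$ in $L_2(\mathbb P)$. Passing to $\mathbb P$ changes the conditional mean by a vector whose squared length is at most $C\delta$ times the conditional relative entropy. By the chain rule, the expectations of these entropies sum to at most $\mathcal K$.

### C.2. Bounds uniform in depth

**Proposition 1.** *For $L\ge L_0$, the coefficients $\theta^L$ are well defined, admissible and exactly consistent. Moreover, $\|r_l\|\le C$, and the paths $y,z$ are bounded and $\frac12$-Hölder in $L_2$, uniformly in $L$.*

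*Proof.* We use induction over the passes.

*Forward pass $k$.* Put $w_l=\|y^k_l\|_{L_2}$. Write $\Delta G^k_l=\gamma_l\cdot\Delta G_l^{<k}+\alpha_l\sqrt\delta\,g_l$ with new independent Gaussians $g_l$. The coefficients $\gamma_l$ and $\Phi^{kj}_l$, $j<k$, are $O(w_{l-1})$. At fixed $(y^{<k},g)$, we thus have $|\partial_l\Delta y^k_p|\le C\delta(w_{p-1}+|r^k_p|)$. Apply (iii) to the earlier passes and use (5). This gives
$$|r^k_l|\le Cw_{l-1}+C\delta\sum_{p<l}(w_{p-1}+|r_p^k|),\qquad w_l^2\le C+C\delta\sum_{p\le l}(w_{p-1}^2+|r^k_p|^2).$$
Gronwall's lemma bounds $w$ and $r^k$. The Hölder bound and the bound on $\chi_k$ follow.

Next, $\alpha_l$ is the $L_2$ distance from $x^k_{l-1}$ to the span of the $x^j_{l-1}$, $j<k$. The functions $u\mapsto\phi(u\cdot a_j)$ are linearly independent. Indeed, by (H1) each training input has a kink along its own hyperplane, and the functions for $a$ and $b$ are not proportional. The Hölder bound then gives $\alpha_l\ge c$ for $l\delta\le2t_0$, with some $t_0\in(0,1/4)$.

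For $l\delta\ge t_0$, we can therefore write $y^k_l=\xi+\sigma g$. Here $g$ is a standard Gaussian independent of $\xi$ and of the earlier passes, $c\le\sigma\le C$, and $\mathbb E\xi^2\le C$. Hence
$$\alpha_{l+1}^2\ge\mathbb E\operatorname{Var}(\phi(\xi+\sigma g)\mid\xi)\ge c,\qquad \mathbb P(y^k_l>0)\ge c.$$
So the Gram determinant, and with it the least eigenvalue, is bounded below.

*Backward pass $k$.* Now put $w_l=\|z^k_l\|_{L_2}$. For the passes $y^{\le k}$ we have $\mathcal K\le C$. Since $z^k_l$ is $\mathcal B_l$-measurable, (iv) and (5) give $|s^k_l|\le C\nu_lw_l$. By (ii),
$$\mathbb E\Big(\sum_{p\in J}\phi'(y^k_{p-1})\Delta H^k_p\Big)^2\le C\delta\sum_{p\in J}w_p^2 .$$
Since $\delta\sum_{l\in J}\nu_l\le C\sqrt{|J|}$, we get $w_l^2\le C+C\delta\sum_{p>l}\nu_pw_p^2$. Gronwall's lemma bounds $w$. The Hölder bound follows, and $\delta\sum_l|s_l^k|^2\le C\log2L$.

The Gram matrix of $v^0,\dots,v^k$ is uniformly invertible. Indeed, by (H2), $v^j$ contains the new noise of $y^{j-1}_L$ with variance at least $c$. So the Gram–Schmidt residual $\alpha_p$ of $z^k_p$ is at least $c$ for $p\delta$ in a fixed neighborhood of $1$.

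For the remaining layers, condition on everything except the new noise in $H^k$. The expected conditional variance of $z^k_l$ is
$$\delta\sum_{p>l}\alpha_p^2\,\mathbb P(y^k_{p-1}>0)\ge c.$$

*Consistency.* The variable $x^k$ depends on $H$ only through $H^{<k}$, and $z^k$ depends on $G$ only through $G^{\le k}$. Gaussian regression therefore extends (5) to all $j$. Both products in (9) then have expectation $\delta(r_l\Gamma_l)^{kj}+\delta(s_l\Phi_l)^{jk}$. ∎

### C.3. Changing the depth

**Proposition 2.** *Let $\bar L$ divide $L$, with $L\le\bar L^3$, and put $\tau=1/\bar L$. Let $\bar\theta$ be the depth-$\bar L$ coefficients obtained by averaging $\theta^L$ over blocks of $L/\bar L$ layers. Then $\bar\theta$ is admissible and $\sqrt\tau$-consistent.*

*Moreover, let $O$ be $v^ky^k_L$, or $y^j_qy^k_q$, or a $1$-Lipschitz function of $y_q$, where $q$ is a coarse grid point. The expectations of $O$ under $\bar\theta$ and $\theta^L$ differ by $O_\prec(\sqrt\tau)$.*

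*Proof.* Averaging preserves admissibility. Let $l^+$ be the first coarse point that is at least $l$, and $l^-$ the last one strictly below $l$. Define
$$\bar z^k_l=v^k+\sum_{p>l^+}\phi'(y^k_{p^-})(\Delta H_p+\delta s_p'x_{p^-})^k .$$
Let $\mathbb P_\lambda$ be the law with drift $r'((1-\lambda)z+\lambda\bar z)$. Then $\mathbb P_0$ gives the particle of $\theta^L$. On the coarse grid, $\mathbb P_1$ gives the particle of $\bar\theta$.

Under each $\mathbb P_\lambda$, argue by induction on $k$. The path $y^k$ is a nondegenerate Gaussian walk plus an independent regular path, so it is tame. By Lemma 1, $z^k$ and $\bar z^k$ are regular on their grids.

Put $\sigma_p=\phi'(y_{p^-})-\phi'(y_{p-1})$, componentwise. If $\sigma^k_p\ne0$, then $y^k_{p-1}\prec\sqrt\tau$. Hence $\mathbb P_\lambda(\sigma_p\ne0)\prec\sqrt{\tau/(p\delta)}$. The same density bound holds from any starting layer. Cauchy–Schwarz and Khasminskii's lemma then give $\delta\sum_p\|s'_p\||\sigma_p|\prec\sqrt\tau$. Consequently
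$$\bar z_l-z_l=\sum_{p>l^+}\sigma_p\Delta H_p+E_l,\qquad E_l\prec\sqrt\tau,\tag{10}$$
where $E_l$ is $\mathcal B_l$-measurable and $r'E$ is triangular.

By (iii), whenever $\Psi_p\prec1$ and $\partial_p\Psi_p\prec1+|I|^{-1/2}\mathbf 1_{p\in I}$,
$$\mathbb E_\lambda\sum_p\sigma^k_p\Delta H^k_p\,\Psi_p\prec\delta\sum_p\sqrt{\frac{\tau}{p\delta}}\,\big(1+|I|^{-1/2}\mathbf 1_{p\in I}\big)\prec\sqrt\tau.\tag{11}$$

Let $O$ be an observable in the statement, in (4), or in (9), taken at coarse points or on a coarse interval $I$. In (9), substitute $\Delta m_l=\Delta y_l+\delta(r_l-r_l')z_l$ and $\Delta\tilde m_l=\Delta H_l+\delta s_lx_{l-1}$. The coarse version $\bar O$ is obtained by replacing $z_l$ and $x_{l-1}$ with $\bar z_l$ and $x_{l^-}$. By Lemma 1 and direct differentiation, $\bar O$ satisfies the bounds required of $\Psi_p$. Differentiating the density gives
$$\mathbb E_1\bar O-\mathbb E_0O=\mathbb E_0[\bar O-O]+\int_0^1\mathbb E_\lambda\Big[\bar O\sum_l\big(r_l'(\bar z_l-z_l)\big)^\top\Phi_l^{-1}\Delta G_l\Big]d\lambda .$$

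Insert (10) in the integral. The part containing $E$ is $O_\prec(\sqrt\tau)$ by (i). After exchanging sums, the other part has the form (11), with $\Psi_p$ a component of $\bar O\sum_{l:\,l^+<p}r_l'^\top\Phi_l^{-1}\Delta G_l$.

It remains to bound $\mathbb E_0[\bar O-O]$. It vanishes for functions of $(y_q,y_L,v)$. For $z^j_qz^k_q$, it is $O_\prec(\sqrt\tau)$ by (10) and (11). For (9) there are four kinds of terms.

- In $|I|^{-1/2}\sum_{l\in I}(\bar z_l-z_l)\Delta y_l$, use (11) for the first part of (10). For the part containing $E_l$, use (iv).
- Terms $\delta(r-r')(\bar z\bar z-zz)$ are treated like $z_q^jz_q^k$.
- By (iii), $\mathbb E_0[(x_{l^-}-x_{l-1})\Delta H_l]\prec\delta\sqrt\tau$.
- Terms $\delta s_l(x_{l^-}x_{l^-}-x_{l-1}x_{l-1})$ are bounded by regularity and Cauchy–Schwarz.

Each kind contributes $O_\prec(\sqrt\tau)$. Finally, $\Phi$ and $\Gamma$ vary by $O(\sqrt\tau)$ within a block, so (4) holds for $\bar\theta$ to the required accuracy. ∎

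## Appendix D. Averaging over Sign Changes

In Appendices D and E, we take $e=n^{-1/2}$, $\theta$ admissible, and $L\le n^B$ for a fixed $B$.

### D.1. States and tests

A *state* $\mathbf x$ consists of the initial data $(y_0,v)$ and the scalar paths $(y^j,m^j)$ and $(z^j,\tilde m^j)$ of the completed passes. By Gaussian regression, (3) extends a state by a forward or a backward *transition*:
$$\Delta m^k_l=\sum_{j<k}\gamma^j_l\Delta m^j_l+\delta\sum_{j<k}\varrho^j_lz^j_l+\alpha_l\sqrt\delta\,g_l,\tag{12}$$
$$\Delta\tilde m^k_l=\sum_{j<k}\gamma^j_l\Delta\tilde m^j_l+\delta\sum_{j\le k}\varrho^j_lx^j_{l-1}+\alpha_l\sqrt\delta\,g_l.\tag{13}$$
The path $y^k$ or $z^k$ is then given by (3). Each pass has its own deterministic coefficients and its own new standard Gaussians $g_l$. In every pass, $\gamma$ is regular, $c\le\alpha_l\le C$, and $\delta\sum_l|\varrho_l|^2\prec1$.

Fix a *marked interval* $I$, and let $J\vee I$ be the smallest interval containing $J$ and $I$. Put
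$$|u|_I=\max_l|u_l|+\max_{J\supseteq I}|J|^{-1/2}\operatorname{var}(u;J),\qquad\omega(J)=\sqrt{|J|/|J\vee I|}.$$
We have $|u|_I\le[u]$. If $u$ is regular, vanishes somewhere, and has nonzero increments only in $J$, then $|u|_I\prec\omega(J)$.

For two states with the same initial data, let $\operatorname{dist}$ be the sum of the norms $|\cdot|_I$ of the differences in $y,m,z$, and of the norms $[\cdot]$ of the differences in $\tilde m$.

A *test* is a deterministic function $V$ of the state, polynomially bounded in $N$ and the state, such that on regular states
$$V\prec1,\qquad V(\mathbf x)-V(\mathbf x')\prec\operatorname{dist}(\mathbf x,\mathbf x').$$
This means that for each $\varepsilon$ there is an $\varepsilon'>0$ such that, for large $n$, the bounds hold with parameter $\varepsilon$ on all states with norms at most $N^{\varepsilon'}$.

A *sign test* $V(\mathbf x,\sigma)$ has an extra $\{0,1\}$-valued sequence as argument. We require it to be a test, uniformly when $\sigma=\phi'(y)$ for a tame $y$. We also require that it change by $O_\prec(\omega(J))$ between two such sequences that agree outside $J$. By default, $\sigma$ is the sign sequence of the latest forward pass.

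Gram entries, outputs and Lipschitz functions of $y_l$ are tests. By Lemma 1(a), so are $|I|^{-1/2}\sum_{l\in I}z^j_l\Delta m^k_l$ and the increment of $z^jz^k$ over $I$ divided by $\sqrt{|I|}$. If the latest pass is $y^k$, then (9) is a sign test. To see this, write $x^k_{l-1}=y^k_{l-1}\sigma_{l-1}$ and use both parts of Lemma 1.

### D.2. The averaging lemma

The use of Gaussian noise at dyadic scales to control a discontinuous function is inspired by Davie (2007).

**Lemma 7.** *(a) Averaging a test over a backward transition gives a sign test.*

*(b) Averaging a sign test over a forward transition gives a test.*

*(c) Apply the forward transition to $n$ regular $\mathcal G_0$-measurable states, using $\mathcal G_l$-measurable vectors $g_l\sim\mathcal N(0,\mathrm{Id})$ independent of $\mathcal G_{l-1}$. Call the results $\mathbf X^\circ[i]$, with new paths $Y^\circ[i]$. Let $Y=Y^\circ+P$, where $P$ is adapted, $P_0=0$, and every $Y[i]$ is tame. Suppose that $[P]_{\rm av}\prec e$ and $\Delta P_l[i]\prec e\sqrt\delta$. Then every sign test satisfies*
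$$\frac1n\sum_i\Big(V\big(\mathbf X^\circ[i],\phi'(Y[i])\big)-V\big(\mathbf X^\circ[i],\phi'(Y^\circ[i])\big)\Big)\prec e.$$

*Proof.* (a) Use the same noise for both states. By Lemma 1, the new paths are regular, and they are $O_\prec(1)$-Lipschitz functions of the state in the norm $[\cdot]$. Changing $\sigma$ in $J$ changes $z^k$ by a regular path whose increments lie in $J$.

For (b) and (c), we expand the perturbation into hat functions.

*One hat.* A *hat* $\psi$ is piecewise linear, has support $J=[p,p+2h]$, and has height one at its midpoint. If $J$ extends beyond $L$, add dummy Gaussians there.

Let $y=y^\circ+w$ be tame on $[0,p]$, where $w$ is a regular $\mathcal G_p$-measurable path. Let $\zeta\prec\sqrt{|J|}$ be $\mathcal G_p$-measurable. We claim that, for each $\varepsilon>0$,
$$\mathbb E\big[V(\mathbf x^\circ,\phi'(y+\zeta\psi))-V(\mathbf x^\circ,\phi'(y))\mid\mathcal G_p\big]\prec\frac{|\zeta|}{\sqrt{|J\vee I|}}\,\mathbf 1\{|y_p|\le N^\varepsilon\sqrt{|J|}\}.\tag{14}$$

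If the indicator vanishes, the two sign sequences agree w.o.p. Otherwise, in the first term add $\zeta\psi$ also to the new paths $y^\circ,m^\circ$ of $\mathbf x^\circ$. This costs $O_\prec(|\zeta|/\sqrt{|J\vee I|})$.

The two terms are now the same function of two Gaussian vectors. Since $\alpha\ge c$, their laws differ by a shift of length $O(|\zeta|/\sqrt{|J|})$. Couple the components along this shift maximally, and keep the other components equal.

The samples then differ with probability $O(|\zeta|/\sqrt{|J|})$. When they do, the paths differ by $O_\prec(\sqrt{|J|})\,\psi$, and both are tame by Lemma 2. So the values of $V$ differ by $O_\prec(\omega(J))$. This proves (14).

*A predictable expansion.* Set $P_l=0$ for $l\le0$. For $h=1,2,4,\dots$, let $P^{(h)}$ be piecewise linear, with value $P_{l-h}$ at each multiple $l$ of $h$. Then $P^{(1)}_l=P_{l-1}$, and $P^{(h)}=0$ on $[0,L]$ once $h\ge L$.

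The difference $P^{(h)}-P^{(2h)}$ is a combination of hats with supports $[p,p+2h]$, where $h\mid p$. Each coefficient is either $P_p-P_{p-h}$ or $(P_p-P_{p-2h})/2$. It is therefore $\mathcal G_p$-measurable.

Add these hats one at a time, in order of their left endpoints $p$. Every partial sum has norm $[\cdot]$ at most $C\log(2L)[P]$. When a hat starting at $p$ is added, the current path equals $y^\circ_l+P_{l-1}$ on $[0,p]$.

Group the hats by $h$ and by the dyadic size $\lambda$ of $|J\vee I|$. There are $O(\log^22L)$ groups. Each lies in an interval of length $O(\lambda)$ that contains $I$.

*Proof of (b).* Apply (12) to two regular states with the same noise. The new paths differ deterministically. By Lemma 1(a), the differences have $|\cdot|_I\prec\operatorname{dist}$. This handles the first argument of $V$.

For the signs, let $P$ be the difference of the new $y$-paths. Since $P$ is deterministic, the remainders $\Delta P_l$ may be included as further hats with $h=1$. Within a group,
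$$\sum\zeta^2\le C\lambda|P|_I^2 .$$
The indicator in (14) has probability at most $\min(1,CN^\varepsilon\sqrt{h/p})$. The squares of these probabilities sum to $O(N^{2\varepsilon}\log2L)$. By Cauchy–Schwarz, each group contributes $O_\prec(|P|_I)$.

*Proof of (c).* Set the hat coefficients to zero from the first layer at which a regularity or tameness bound fails. W.o.p. this changes nothing.

For neuron $i$, the coefficients are $O([P[i]]\sqrt{h\delta})$. By tameness, at most $O_\prec(N^\varepsilon\sqrt{\lambda/(h\delta)})$ indicators in a group are nonzero. So the conditional expectations in (14) sum to $O_\prec([P[i]])$. Their average over $i$ is $O_\prec(e)$.

Let $S[i]$ be the sum over hats of the differences in (14), minus their conditional expectations. The differences telescope, so all moments of $S[i]$ are $O_\prec(1)$. Given $\mathcal G_{l-1}$, the $l$th Doob martingale increment of $S[i]$ depends only on $g_l[i]$. Ordered by $(l,i)$, these increments therefore form a single martingale difference sequence. The two-sided Burkholder inequality gives, for $j\ge2$,
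$$\Big\|\sum_iS[i]\Big\|_{L_j}\le C_j\sqrt n\,\max_i\|S[i]\|_{L_j}.$$
Hence $\frac1n\sum_iS[i]\prec e$.

It remains to pass from $Y^\circ_l+P_{l-1}$ to $Y_l$. W.o.p., the sign at $(l,i)$ changes only if
$$|Y_{l-1}[i]|\le N^\varepsilon\sqrt\delta\quad\text{and}\quad|Y_l^\circ[i]+P_{l-1}[i]|\le N^\varepsilon e\sqrt\delta .$$
Given $\mathcal G_{l-1}$, the second events are independent across $i$ and have probability $O(N^\varepsilon e)$. By tameness and the martingale Chernoff bound, an interval of length $O(\lambda)$ contains $O_\prec(1+ne\sqrt{\lambda/\delta})$ changes in total.

Make the changes one at a time; all intermediate paths are tame. A change in group $\lambda$ costs $O_\prec(\sqrt{\delta/\lambda})$. The average cost is therefore $O_\prec(e)$. ∎

## Appendix E. Depths Polynomial in the Width

Let $\mathbf X[i]$ be the state formed by the $i$th entries of the initial data and of $Y^j,M^j,Z^j,\tilde M^j$.

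**Proposition 3.** *Let $L_0\le L\le n^B$ and $e=n^{-1/2}$. Let $\theta$ be admissible and $e$-consistent. After each pass, all these paths and the $D^j$ are compressible, all states are regular, and each $Y^j[i]$ is tame. Moreover,*
$$\frac1n\sum_iV(\mathbf X[i])-\mathbb E_\theta V\prec e\tag{15}$$
*for every test and, after a forward pass, for every sign test. The constants depend on $\theta$ and $V$ only through their defining bounds.*

*Proof.* We use induction over the passes. For the initial data, (15) follows from independence.

By induction, the Gram matrices and error signals of the completed passes are within $O_\prec(e)$ of $\Phi$, $\Gamma$ and $\chi$. In particular, the Gram matrices are uniformly invertible. Also, $U^k$ is compressible and bounded, $Q$ and $Q'$ are regular, and their diagonal entries are $1-O_\prec(1/n)$.

We record three consequences of (8) for a $\mathcal G$-adapted path $u$.

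- **(E1)** Entrywise, $\Delta W_lu_{l-1}\prec\sqrt\delta\,\|u_{l-1}\|$.
- **(E2)** If $u$ is regular, then $\sum\Delta W_lu_{l-1}$ is entrywise regular.
- **(E3)** If $u$ is regular, the increment of this sum over $J=[p,q]$ is a $\mathcal G_p$-measurable vector, plus $\|Q_{p+1}u_p\|\sqrt\delta\sum_{l\in J}Q'_lg_l$, plus an entrywise error $O_\prec(|J|)$.

To verify them, apply Lemma 1(a) to the first two terms of (8), with integrators $M^j[i]$ and $\tilde M^j$. The third term is a Gaussian martingale. The transposed statements hold for a backward pass.

### E.1. Forward pass

*Step 1: an auxiliary pass.* Let $\hat Y_0=Y^k_0$ and
$$\Delta\hat M_l=\sum_j\gamma_l^j\Delta M^j_l+\delta\sum_j\varrho^j_lZ^j_l+Q_l'\Delta W_lQ_l\phi(\hat Y_{l-1}),\qquad\Delta\hat Y_l=\Delta\hat M_l-\eta\delta\sum_j\chi_j\Phi^{kj}_lZ^j_l .$$
By (2), $\|Q'_l-Q'_{l-1}\|\le C(\delta+\|\Delta W_l\|)$. So $Q_l'\Delta W_lQ_l$ is a block sequence, and $\hat Y$ is compressible by Lemma 4(b).

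The last term of $\Delta\hat M_l$ equals $\hat\alpha_l\sqrt\delta\,Q'_lg_l$, where $\hat\alpha_l=\|Q_l\phi(\hat Y_{l-1})\|$. Let $\mathbf X^\circ$ result from applying (12), with this noise $g$, to the true completed states.

Given $\mathcal G_0$, the states $\mathbf X^\circ[i]$ are independent. By Lemma 7(b) and the induction hypothesis, they satisfy (15). In particular $\|Q_l\phi(Y^\circ_{l-1})\|-\alpha_l\prec e$.

*Step 2: the auxiliary pass satisfies (15).* We have
$$\hat Y-Y^\circ=S-\sqrt\delta\sum\alpha_l(\mathrm{Id}-Q'_l)g_l,\qquad S=\sqrt\delta\sum(\hat\alpha_l-\alpha_l)Q'_lg_l .$$
Each entry of the subtracted sum has $[\cdot]\prec e$. Thus $|\hat\alpha_l-\alpha_l|\le\|S_{l-1}\|+O_\prec(e)$. Stop when this error first exceeds $N^\varepsilon e$. Burkholder's inequality in Hilbert space gives
$$\|S_l\|_{L_j}^2\le C_j\delta\sum_{p<l}\big(\|S_p\|_{L_j}^2+N^{2\varepsilon}e^2\big).$$
By Gronwall's lemma, $\hat\alpha_l-\alpha_l\prec e$. Hence every entry of $\hat Y-Y^\circ=\hat M-M^\circ$ has $[\cdot]\prec e$.

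It follows that $\hat\alpha$ is regular and bounded below. Freezing it on $J$ verifies the hypothesis of Lemma 2, so each $\hat Y[i]$ is tame. Lemma 7(c) and the Lipschitz property now give (15) for the auxiliary states.

*Step 3: the auxiliary pass nearly solves (2).* Let $R_l=\Delta W_l\phi(\hat Y_{l-1})-\Delta\hat M_l$. Define
$$\Delta\kappa^j_l=\langle Z^j_l,R_l\rangle=\langle\Delta\tilde M^j_l,\phi(\hat Y_{l-1})\rangle-\langle Z^j_l,\Delta\hat M_l\rangle .$$
By (8),
$$R_l=Q'_l\sum_j(\hat\gamma^j_l-\gamma^j_l)\Delta M^j_l+\sum_jZ^j_l(\hat\Gamma_l^{-1}\Delta\kappa_l)^j.\tag{16}$$

Apply Step 2 to the sign tests (9), for every $I$, and use consistency. This gives $[\kappa]\prec e$. Applied to Gram entries, Step 2 gives $\hat\gamma_l-\gamma_l\prec e$.

The sequence $\sum_j(\hat\gamma^j_l-\gamma^j_l)X^j_{l-1}$, indexed by $l-1$, is compressible. So Lemma 3 gives $[\sum_l\sum_j(\hat\gamma_l^j-\gamma_l^j)\Delta M_l^j]_{\rm av}\prec e$. Express $Q'$ through the entrywise regular $Z^j$, and apply Lemma 1(a) to (16). We obtain
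$$\Big[\sum R_l\Big]_{\rm av}\prec e,\qquad R_l[i]\prec e\sqrt\delta .$$
The remaining error in (2) is $\delta\big(U^k_l\phi(\hat Y_{l-1})+\eta\sum_j\chi_j\Phi^{kj}_lZ_l^j\big)$. It is entrywise $O_\prec(\delta e)$.

*Step 4: the true pass.* Lemma 5(a) gives $\max_l\|Y^k_l-\hat Y_l\|\prec e$. Moreover,
$$\Delta(M^k-\hat M)_l=\Delta W_l\big(X^k_{l-1}-\phi(\hat Y_{l-1})\big)+R_l .$$
By Lemma 3 and (E1), both $M^k-\hat M$ and $Y^k-\hat Y$ have $[\cdot]_{\rm av}\prec e$, and their one-step increments are entrywise $O_\prec(e\sqrt\delta)$.

Since $\sqrt n\,e=1$, the true states are regular. Also $\|Q_lX^k_{l-1}\|\ge c$. By (E3) and Lemma 2, each $Y^k[i]$ is tame. Lemma 6 shows that $D^k$ is compressible. Finally, Lemma 7(c) with $P=Y^k-Y^\circ$, together with the Lipschitz property, gives (15).

### E.2. Backward pass

Define
$$\Delta\hat M_l=\sum_{j<k}\gamma_l^j\Delta\tilde M^j_l+\delta\sum_{j\le k}\varrho^j_lX^j_{l-1}+Q_l\Delta W_l^\top Q_l'\hat Z_l .$$
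Let $\hat Z$ solve the backward equation in (3), using $\hat M$, the true forward passes, and the coefficients $\theta$.

Steps 1 and 2 apply with the layers reversed and with Lemma 7(a) in place of Lemma 7(b). The factors $D^k$ are $\mathcal G_0$-measurable contractions, so they do not affect the martingale estimates. No signs are perturbed, so the Lipschitz property alone gives (15) for the auxiliary states. We do not need $\hat Z$ to be compressible.

For $R_l=\Delta W_l^\top\hat Z_l-\Delta\hat M_l$, the transpose of (16) holds with
$$\Delta\kappa^j_l=\langle X^j_{l-1},R_l\rangle=\Big\langle\Delta M^j_l,\ \hat Z_l-\sum_{j'}\gamma_l^{j'}Z_l^{j'}\Big\rangle-\delta\sum_{j'}\varrho_l^{j'}\langle X^j_{l-1},X^{j'}_{l-1}\rangle .$$
The increment of $\kappa^j$ over $I$, divided by $\sqrt{|I|}$, is the average of a test. By (13), the expectation of this test is a combination of the expected summands of (9), with regular weights $1$ and $\gamma_l$. By consistency and Lemma 1(a), it is $O_\prec(e)$. Thus $[\kappa]\prec e$.

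Next use the tests given by normalized increments of $z^jz^{j'}$. They show that the Gram matrix of $(Z^{<k},\hat Z)$ is within $O_\prec(e)$ of $\mathbb E_\theta zz^\top$ in the norm $[\cdot]$. Let $\gamma^\circ$ be the regression coefficients computed from $\mathbb E_\theta zz^\top$. Then $[\hat\gamma-\gamma^\circ]\prec e$, while $\gamma^\circ_l-\gamma_l$ is deterministic and $O_\prec(e)$.

Use Lemma 1(a) for the part containing $\hat\gamma-\gamma^\circ$. For the other part, use Lemma 3 after replacing $Z^j_l$ by $Z^j_{l-1}$, which costs $O_\prec(\delta e)$ per layer. This gives $[\sum R_l]_{\rm av}\prec e$.

By Lemma 1(b), the same bound holds for $\sum D^k_{l-1}R_l$. The drift error is entrywise $O_\prec(\delta e)$, and the terminal error is entrywise $O_\prec(e)$. Lemma 5(b) therefore gives $[Z^k-\hat Z]\prec e$.

Apply (E2) to $(Z^k-\hat Z)/e$, and then Lemma 1(b). This yields
$$[\tilde M^k-\hat M]_{\rm av}+[Z^k-\hat Z]_{\rm av}\prec e .$$
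As before, the true states are regular, and the Lipschitz property gives (15). ∎

## Appendix F. Larger Depths

**Proposition 4.** *Let $B=16^{K+2}$ and $L_1=n^B$. W.o.p., for all $L\ge L_1$ and all $t$, each pass of the depth-$L$ network at layer $\lfloor tL\rfloor$ is within $1/n$ of that of the depth-$L_1$ network at layer $\lfloor tL_1\rfloor$.*

*Proof.* Consider pairs with $\bar L\ge L_1$, $\bar L\mid L$ and $L\le\bar L^3$. Bars refer to depth $\bar L$, and $l^-$ is as in Proposition 2.

We prove by induction that each pass is compressible and regular, and that its two versions differ by $O_\prec(\bar L^{-\mu})$. Here $\mu=1/2$ initially, and $\mu$ is divided by $16$ at each backward pass. Thus $n\le\bar L^{\mu/128}$ throughout.

This claim implies the proposition for the pass concerned. Indeed, depths $L'\le L''\le2L'$ can be compared through $L'L''$, and the errors along a doubling chain from $L_1$ sum to $O(L_1^{-\mu/2})$.

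By Propositions 1 and 3 at depth $L_1$, the completed passes then have bounded, uniformly invertible Gram matrices, and entries $o(\sqrt n)$. So Lemmas 5 and 6 are available. Also $U_l-\bar U\prec\bar L^{-\mu}$ on each block.

*Forward pass.* On the coarse grid, $Y$ solves the coarse recursion with error
$$F=\sum\big(\Delta W_l(X_{l-1}-X_{l^-})+O_\prec(\delta\bar L^{-\mu})\big).$$
By Lemma 3, $[F]\prec\bar L^{-\mu}$. Lemma 5(a) at depth $\bar L$ proves the claim.

*Sign disagreements.* Choose an integer $h$ with $u:=h\delta\asymp\bar L^{-\mu}$. If $D_l$ differs from its coarse counterpart, then $\min_i|Y_l[i]|\prec\sqrt n\,u$. By Lemma 3, for $l\ge h$,
$$Y_l=Y_{l-h}+W_{l-h,l}\,\phi(Y_{l-h})+O_\prec(u).$$
So for a fine approximant $Y'$ from the list, some entry of $Y'_{l-h}+W_{l-h,l}\,\phi(Y'_{l-h})$ has modulus at most $u^{3/4}$, while $\|\phi(Y'_{l-h})\|\ge c$.

For a fixed list member, this event has probability at most $Cnu^{1/4}$ given $\mathcal F_{l-h}$. In one residue class modulo $h$, the number $\nu$ of such events therefore satisfies $\mathbb E\exp\nu\le\exp(Cnu^{-3/4})$. A union bound over the list gives $\nu\le Cn(u^{-3/4}+\log N)$. Hence the fraction of layers with a disagreement is $O_\prec(nu^{1/4})\prec\bar L^{-\mu/8}$.

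*Backward pass.* By summation by parts, the error of $Z$ in the coarse recursion on a block $J=[p,q]$ is
$$\sum_{l\in J}(D_{l-1}-\bar D_p)(\Delta W_l+\delta U_l)^\top Z_l-\bar D_p\sum_{l\in J}W_{p,l-1}^\top\Delta Z_l+O_\prec(|J|\bar L^{-\mu}).$$
Substitute (2) for $\Delta Z_l$, and sum over the blocks in an interval $J'$. Test against a unit vector and apply Lemma 3, using $W_{p,l-1}\prec\bar L^{-1/2}$. The squared norm of the total error is
$$O_\prec\big(\delta\,\#\{l\in J':D_{l-1}\ne\bar D_{l^-}\}+|J'|\bar L^{-2\mu}\big).$$
Summing over a partition gives $\operatorname{var}(F)\prec\bar L^{-\mu/16}$. The terminal values differ by $O_\prec(\bar L^{-\mu})$. Lemma 5(b) completes the induction. ∎

## Appendix G. Proof of Theorems 1 and 2

Let $V_t$ be the output, a covariance entry, or a $1$-Lipschitz function of $(y^K_{\lfloor tL\rfloor},y^{K+1}_{\lfloor tL\rfloor})$ that vanishes at the origin. Each of these is a test. Write $\bar V^L_t$ for its expectation under $\theta^L$.

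*The depth limit.* Let $\bar L\mid L$ and $L\le\bar L^3$. Apply Proposition 3 to the network of width and depth $\bar L$, once with $\theta^{\bar L}$ and once with $\bar\theta$. Propositions 1 and 2 allow both choices.

The same empirical average is then close to both expectations. Together with the last claim of Proposition 2 and the Hölder bound of Proposition 1, this gives
$$|\bar V_t^{\bar L}-\bar V^L_t|\le C\bar L^{-1/2+\varepsilon},$$
uniformly in $t$ and in the Lipschitz function.

Compare depths $L'\le L''\le2L'$ through $L'L''$, and sum along doubling chains. Then $\bar V^L_t$ converges, with error at most $CL^{-1/2+\varepsilon}$. This defines $q_t$ and $f^\infty$. By completeness of $\mathcal W_1$, it also defines $\mu_t$.

*The width limit.* Let $B$ be as in Proposition 4. For $L\le n^B$, Propositions 1 and 3 show that w.o.p. the empirical average of $V_t$ is within $n^{-1/2+\varepsilon}$ of $\bar V_t^L$, for all $t$. For the output we also use $\hat\chi_j-\chi_j\prec n^{-1/2}$.

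For $L>n^B$, replace $L$ by $n^B$. By Proposition 4, the empirical average changes by $O(1/n)$. By the depth limit, so does its infinite-width value. The width bound therefore holds for all $L\ge L_0$.

*Remaining claims.* The triangle inequality gives the joint bounds. Proposition 1 gives $q_t(a,a),q_t(b,b)\ge c$, which yields the bound for the correlation. Finally, training preserves exchangeability of the neurons, so
$$\mathbb E\prod_{i=1}^p\psi_i(\xi_t[i])=\mathbb E\prod_{i=1}^p\Big(\frac1n\sum_{j=1}^n\psi_i(\xi_t[j])\Big)+O(p^2/n).$$
The last claim of Theorem 1 follows. ∎
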